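# Sharp Computational Rates for the Spectral Distillation of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral distillation trains a student on the leading eigenfunctions of a tree ensemble's kernel. It beats training on predictions in experiments, but it has not been known whether the student can be fitted efficiently, or why eigenfunctions should help. We determine the accuracy that a polynomial-time student can guarantee from random inputs labeled with the top $m$ eigenfunctions. For independent features, or features with bounded density, the squared error is governed by $\sum_{i>m}\lambda_i^2$. For arbitrary features it is governed by $\sum_{i>m}\lambda_i$, and a single convex least-squares problem attains this rate. The constants depend on neither the dimension nor the number of trees, and statistical query lower bounds show that both rates are sharp. In particular, with independent features every random forest can be distilled in polynomial time, with no assumption on its spectrum or on the gain of its splits. From predictions alone, one tree of depth $D$ in dimension $d$ already has statistical query complexity $(d/D)^{\Omega(D)}$. We also prove upper bounds for gradient boosting.

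## 1 Introduction

Random forests (RFs) and gradient boosting machines (GBMs) are accurate but bulky, and a common remedy is to train a student model to imitate them. Vu and Watson [1] recently proposed a spectral version of this idea, SCATE, which fits the student to the top $m$ eigenfunctions of the forest kernel. In their experiments it clearly outperforms the same network fitted to the predictions of the trees.

Their justification is the Eckart–Young theorem, which bounds the error of someone who can already evaluate the eigenfunctions. A student must learn these functions from examples. Each can involve every leaf of the forest, and learning even one tree from examples is a classical hard problem. Two questions therefore remain. Why should eigenfunctions be easier to learn from than predictions? And how much accuracy do $m$ of them buy?

We answer both. The table gives worst-case squared errors, up to constants free of the dimension and the number of trees. Its first row is elementary, and its last follows from the standard parity argument. The two middle rows are our contribution, each with matching upper and lower bounds.

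| Predictor | Features | Squared error | Upper bound if $\lambda_i\lesssim i^{-\beta}$, $\beta>1$ |
|---|---|---|---|
| Oracle that evaluates the eigenfunctions | any | $\lambda_{m+1}^2$ | $m^{-2\beta}$ |
| Efficient student | independent, or bounded density | $\sum_{i>m}\lambda_i^2$ | $m^{1-2\beta}$ |
| Efficient student | any | $\sum_{i>m}\lambda_i$ | $m^{1-\beta}$ |
| Efficient student, predictions only | uniform | constant | |

The mechanism is that a forest's predictions can contain an interaction while showing no trace of its factors, whereas the kernel always registers the factors. A student who sees the kernel's leading eigenfunctions can therefore assemble interactions one variable at a time.

Sect. 2 discusses earlier work and Sect. 3 fixes notation. The main results are in Sect. 4, and Sect. 5 describes the students that attain them. Sects. 6 and 7 discuss limitations and conclude.

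## 2 Related Work

**Learning trees.** A tree with $M$ leaves on $d$ binary features can be learned from random examples in time $d^{O(\log M)}$ [2]. Parities show that this is essentially optimal in the statistical query (SQ) model [3, 4], and Vardi [5] excludes all polynomial-time learners under subexponential LWE assumptions. The barrier disappears under the uniform distribution if the learner may choose its inputs [6], and under randomly perturbed product distributions [7]. We allow neither. As in SCATE, the student sees targets on a random sample.

**Theory of distillation.** The idea that richer targets ease training goes back at least to Hinton et al. [8]. Panigrahi et al. [9] prove such a benefit for sparse parities, using intermediate teacher checkpoints.

The closest result to ours is due to Boix-Adserà [10]. He extracts a single tree from a representation that can be evaluated at any input and in which every node indicator is a linear function. Daniely [11] learns hierarchies in which each label is a simple function of other supplied labels. In both works the teacher's intermediate computations are present in the supervision. The top eigenspace of a large forest need not come close to containing any nontrivial node of any tree, and our main task is to quantify what this truncation costs. We know of no earlier polynomial-time guarantee or lower bound for spectral distillation.

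**Techniques.** Our first student is a tensor-train construction [12], related to two-sided sketching [13]. The second searches level by level, as in [7, 14], and its analysis uses path frequencies like those of [15]. The third is a linear monotone equilibrium layer [16], fitted through a convex equation error as in system identification [17]. The new ingredients are the links between these constructions and the spectrum of a forest kernel, and the matching hard instances.

## 3 Background

Let $\mu$ be the feature distribution. Norms and inner products of functions are those of $L^2(\mu)$. We write $P_W$ for the orthogonal projection onto a subspace $W$, $uu^*$ for the operator $w\mapsto\langle u,w\rangle u$, and $\|\cdot\|_F$ for the Frobenius norm.

**Random forests.** A forest is a probability distribution $\Pi$ over axis-aligned trees. Sums over $A$ range over all leaves of all trees. Each leaf carries the probability $\pi_A$ of its tree and a value $y_A\in[0,1]$. With $u_A=\mathbf 1_A/\sqrt{\mu(A)}$, the prediction function and the kernel operator are
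$$
f=\sum_A\pi_A\,y_A\mathbf 1_A,\qquad K=\mathbb E_{T\sim\Pi}[P_T]=\sum_A\pi_A\,u_Au_A^*,
$$
where $P_T$ averages over the leaves of $T$. This is the mixed partition kernel of [1]. When $\mu$ is the empirical distribution of the training inputs, it is the matrix that SCATE decomposes.

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, with orthonormal eigenfunctions $\psi_i$. We may assume $\lambda_m>0$. Define the targets and the two tails
$$
\Psi=\big(\sqrt{\lambda_i}\,\psi_i\big)_{i\le m},\qquad \tau_m=\sum_{i>m}\lambda_i,\qquad \varphi_m=\sum_{i>m}\lambda_i^2 .
$$
If the leaf values are averages of a response $y\in[0,1]$, then $f=Ky$. Truncating its eigenexpansion after $m$ terms then costs at most $\lambda_{m+1}^2$ in squared error.

**Gradient boosting.** A GBM with trees $T_1,\dots,T_B$ and learning rate $\eta\in(0,1]$ predicts $f=Sy$, where
$$
S=I-(I-\eta P_{T_B})\cdots(I-\eta P_{T_1}).
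$$
Here SCATE uses the leading left singular functions of $S$ as targets.

**Statistical queries.** An SQ student [3] does not see examples. It submits functions of a labeled example with values in $[-1,1]$, and receives their expectations up to an adversarial error $\delta$, called the tolerance.

## 4 Computational Rates

We make three assumptions.

- **(A1)** *Bins.* The feature space is $\{1,\dots,q\}^d$ with $q\ge2$, and splits have the form $x_j\le t$.
- **(A2)** *Tree size.* Every tree has depth at most $D$, and every leaf has $\mu(A)\ge1/\kappa$.
- **(A3)** *Supervision.* The student knows $d,q,D,\kappa$ and $\lambda_1,\dots,\lambda_m$. It receives independent examples $(x,f(x),\Psi(x))$ with $x\sim\mu$.

Any fitted ensemble satisfies (A1) once the features are binned at the candidate thresholds. By (A2), a tree has at most $\kappa$ leaves, so we may take $D\le\kappa$, and
$$
\operatorname{tr}K\le\kappa,\qquad \|\Psi(x)\|^2\le\sum_A\pi_Au_A(x)^2\le\kappa. \tag{1}
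$$
Nothing is assumed about the number of trees or how they were grown. Running time counts arithmetic operations. Proofs are in Appx. A.

**Theorem 4.1 (Efficient distillation).** *Assume (A1)–(A3) and let $\varepsilon\in(0,1)$. In each case below there is a student with $\mathbb E\|\hat f-f\|^2\le\mathcal E+\varepsilon$.*

1. *If the features are independent with known marginals, then*
$$\mathcal E=\min\{\tau_m,\ D\kappa\,\varphi_m\},$$
*with time and sample size $\mathrm{poly}(d,q,m,\kappa,1/\varepsilon)$.*
2. *If $\mu$ is unknown but has density at most a known $\Lambda$ relative to the uniform distribution, then*
$$\mathcal E=\Lambda^3\kappa^2q^{8D}\varphi_m,$$
*with time and sample size $\mathrm{poly}(d,q^D,m,\kappa,\Lambda,1/\varepsilon)$.*
3. *If $\mu$ is arbitrary and unknown, then*
$$\mathcal E=4\kappa^2\tau_m,$$
*with time and sample size $\mathrm{poly}(d,q,m,\kappa,1/\varepsilon)$.*

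The first two parts are useful without any decay assumption, because (1) gives
$$
\varphi_m\le\lambda_{m+1}\operatorname{tr}K\le\kappa^2/m .
$$
With independent features, therefore, $\lceil D\kappa^3/\varepsilon\rceil$ eigenfunctions suffice to distill any forest to error $2\varepsilon$ in polynomial time. This number depends on neither the dimension nor the number of trees. With equal-width bins, Part 2 covers the bounded-density designs of [1].

All three students can be run with statistical queries (Remark B.3). The next result shows that no efficient SQ student has a better rate.

**Theorem 4.2 (Lower bounds).** *Fix $C\ge1$ and put $k=\lceil3C\rceil+2$. Let $d$ be sufficiently large and let $\rho\in[d^{-1/2},1/2]$. Consider any randomized SQ student making at most $d^C$ queries of tolerance $d^{-C}$. In each case below there is a forest on binary features, with $D\le k+1$, $\kappa\le2^{k+1}$ and $f=Ky$, and there are valid query answers, for which the stated bounds hold.*

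- *(a) Without eigenfunctions, under the uniform distribution, $\mathbb E\|\hat f-f\|^2\ge1/64$.*
- *(b) With $m=2$, under the uniform distribution,*
$$\varphi_m\le2^{k+1}\rho,\qquad\lambda_{m+1}^2\le\rho^2,\qquad\mathbb E\|\hat f-f\|^2\ge\rho/128 .$$
- *(c) With $m=2^k$, under a suitable distribution unknown to the student,*
$$\tau_m\le2^k\rho,\qquad\varphi_m\le2^k\rho^2/\sqrt d,\qquad\mathbb E\|\hat f-f\|^2\ge\rho/16 .$$

*The bounds persist if each example also lists the prediction of every individual tree.*

By (b), $\varphi_m$ is the right order in Parts 1 and 2, and the oracle's error $\lambda_{m+1}^2$ is out of reach. By (c), $\tau_m$ is the right order in Part 3. The last sentence covers the naïve baseline of [1], which trains on per-tree predictions.

For GBMs with independent features, Prop. B.1 gives the rate $\sum_{i>m}\sigma_i(S)^2$ from SCATE's own targets. For arbitrary features it gives $\sum_{i>m}\sigma_i(S)$, using the kernel of the boosted trees.

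## 5 Three Students

**Independent features: two sweeps.** Suppose $w$ and $w'$ depend on disjoint sets of coordinates. Since leaves are boxes and $\mu$ is a product, $\langle\mathbf 1_A,ww'\rangle=\langle u_A,w\rangle\langle u_A,w'\rangle$. Cauchy–Schwarz then gives
$$
|\langle f,ww'\rangle|\le\langle w,Kw\rangle^{1/2}\,\langle w',Kw'\rangle^{1/2}. \tag{2}
$$
So a function that the kernel does not register cannot be a factor of any important interaction, and the student may discard it.

Let $L_j$ be the space of functions of $x_j$, and $L_j^0$ its mean-zero subspace. For spaces on disjoint coordinates, $U\otimes U'$ is the span of the products. Given a space $Z$ with orthonormal basis $(z)$ and a batch of $n$ examples, estimate $P_Zg$ by
$$
\hat P_Zg=\sum_z\Big(\frac1n\sum_{i=1}^nz(x^{(i)})\,g(x^{(i)})\Big)z .
$$
Each value of $j$ in each sweep, and the final step, uses a fresh batch.

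1. *Backward sweep.* Start from $U'_{d+1}=\mathrm{span}\{1\}$. For $j=d,\dots,1$, put $Z'_j=L_j^0\otimes U'_{j+1}$. Let $N'_j$ be the span of $\hat P_{Z'_j}\Psi_1,\dots,\hat P_{Z'_j}\Psi_m$, and set $U'_j=U'_{j+1}\oplus N'_j$.
2. *Forward sweep.* Start from $U_0=\mathrm{span}\{1\}$. For $j=1,\dots,d$, put $Z_j=U_{j-1}\otimes L_j^0$. Let $N_j$ be the span of the functions $\hat P_{Z_j}\Psi_i$ and $\hat P_{Z_j}(fu')$, where $u'$ runs over an orthonormal basis of $U'_{j+1}$. Set $U_j=U_{j-1}\oplus N_j$.
3. *Output.* Return $\hat f=\hat P_{U_d}f$.

A forward sweep alone would give the bound $\tau_m$. With both sweeps, a component of $f$ is lost only if it has two discarded factors. This is why the eigenvalues appear squared.

**Bounded density: screening.** A *pattern* $G$ is a set of at most $D$ splits $(j,t)$, $1\le t<q$, on distinct coordinates. Define
$$
w_G(x)=\prod_{(j,t)\in G}\big(\mathbf 1\{x_j\le t\}-t/q\big),\qquad s_G=\big\|\mathbb E[w_G\Psi]\big\|^2 .
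$$
Keep the empty pattern. Whenever a pattern is kept, test every untested pattern obtained from it by adding one split. Keep a tested pattern if its estimated score is at least a threshold $2\theta$, and reject it otherwise. Finally, regress $f$ on the kept functions $w_G$.

**Arbitrary features: one least-squares problem.** Let $g_0=1$, and let $g_1,\dots,g_p$ be the $p=d(q-1)$ split indicators. Put $M(x)=\sum_{j=0}^pg_j(x)M_j$, where the $M_j$ are *skew-symmetric* $m\times m$ matrices. Minimize the sample mean of
$$
\mathcal L(x)=\|\Psi(x)-M(x)\Psi(x)-b\|^2+\big(f(x)-c^\top\Psi(x)\big)^2, \tag{3}
$$
subject to $\|c\|\le1$ and to all entries of $b$ and of the $M_j$ lying in $[-2\kappa^2,2\kappa^2]$. This problem is convex. Predict with
$$
\hat f(x)=c^\top\big(I-M(x)\big)^{-1}b .
$$
Skew-symmetry excludes the useless solution $M=I$ and prevents the inverse from amplifying errors. Lemma A.4 shows that the leaf features of every forest solve a system of this form exactly.

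## 6 Discussion

The results identify which spectral diagnostic should guide the choice of $m$. Vu and Watson track the Frobenius error of the reconstructed kernel. For independent or bounded-density features, its square is the quantity that governs efficient distillation. Under strong dependence it can tend to zero while distillation remains hard, and the discarded trace is the right measure.

Several limitations remain. Our students are not SCATE's multilayer perceptron, and we prove nothing about that network's training. They have polynomial size, but the polynomials and constants are too large to support claims about small devices, and we report no experiments. Sharpness is worst-case, up to factors depending on the size of one tree and, in Part 2, on $q$ and $\Lambda$. Part 2 is polynomial in $2^D$ only for bounded $q$. Finally, the lower bounds concern SQ students and constructed forests. They do not apply to a distiller who inspects the trees or chooses the inputs.

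## 7 Conclusion

Eigenfunctions change the computational complexity of distilling a forest. With independent features, polynomially many of them make every forest learnable in polynomial time, whereas predictions alone leave a superpolynomial SQ barrier. Stopping at $m$ eigenfunctions costs the sum of the squared remaining eigenvalues for independent or bounded-density features, and their plain sum in general.

## A Proofs

Claims 1–3 are the three parts of Thm. 4.1, and Claim 4 is Thm. 4.2. Throughout, $K_m=\sum_{i\le m}\Psi_i\Psi_i^*$ and $R=K-K_m$. Thus $R\succeq0$, $\operatorname{tr}R=\tau_m$ and $\|R\|_F^2=\varphi_m$.

### A.1 Independent features

Let $W_j=Z_j\ominus N_j$ and $W'_j=Z'_j\ominus N'_j$ be the discarded spaces. Regard them as subspaces of $L^2(\mu)$, with projections $P_j$ and $P'_j$.

A member of $W_j$ depends only on $x_1,\dots,x_j$ and integrates to zero over $x_j$. Hence the $W_j$ are mutually orthogonal, and $P_ju_A=0$ unless the box $A$ restricts coordinate $j$. The same two facts hold for the $W'_j$. Put
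$$
\Sigma=\sum_j\|P_jKP_j\|_F^2,\qquad\Sigma'=\sum_j\|P'_jKP'_j\|_F^2,\qquad\Gamma=\sum_j\sum_{u'}\|P_j(fu')\|^2,
$$
where $u'$ runs over the basis of $U'_{j+1}$.

**Lemma A.1 (Two discarded factors).** *For every outcome of the sweeps,*
$$
\|f-P_{U_d}f\|^2\le\min\Big\{\sum_j\operatorname{tr}(P_jK),\ \ \Gamma+D\kappa\sqrt{\Sigma\Sigma'}\Big\}.
$$

*Proof.* Write $L_{>j}$ for the functions of $x_{j+1},\dots,x_d$, and $L_{(j,l)}$ for the functions of $x_{j+1},\dots,x_{l-1}$. By construction,
$$
U_{j-1}\otimes L_j=U_j\oplus W_j,\qquad L_l\otimes U'_{l+1}=U'_l\oplus W'_l .
$$
Induction gives the orthogonal decompositions
$$
L^2(\mu)=U_d\oplus\bigoplus_j\,(W_j\otimes L_{>j}),\qquad L_{>j}=U'_{j+1}\oplus\bigoplus_{l>j}\,(L_{(j,l)}\otimes W'_l). \tag{4}
$$

For the first bound, let $w$ run over an orthonormal basis of $W_j$. By (2) and $K\preceq I$,
$$
\|P_{W_j\otimes L_{>j}}f\|^2=\sum_w\ \sup_{w'\in L_{>j},\ \|w'\|=1}\langle f,ww'\rangle^2\le\sum_w\langle w,Kw\rangle=\operatorname{tr}(P_jK).
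$$
Sum over $j$.

For the second bound, let $Q_{jl}$ be the projection onto $W_j\otimes L_{(j,l)}\otimes W'_l$. The squared norms of the components of $f$ in the spaces $W_j\otimes U'_{j+1}$ sum to $\Gamma$. So (4) yields
$$
\|f-P_{U_d}f\|^2=\Gamma+\sum_{j<l}\|Q_{jl}f\|^2 .
$$
Fix $j<l$. Factor a leaf as $A=A_1\times A_2\times A_3$, according to the coordinates at most $j$, strictly between $j$ and $l$, and at least $l$. Let $a_1,a_2,a_3$ be the masses of the factors. Integrating out unused coordinates gives
$$
P_ju_A=\frac{a_2a_3}{\sqrt{a_1a_2a_3}}\,P_j\mathbf 1_{A_1},\qquad P'_lu_A=\frac{a_1a_2}{\sqrt{a_1a_2a_3}}\,P'_l\mathbf 1_{A_3}.
$$
The two prefactors multiply to $a_2$. Therefore
$$
Q_{jl}\mathbf 1_A=(P_j\mathbf 1_{A_1})\cdot\mathbf 1_{A_2}\cdot(P'_l\mathbf 1_{A_3})=(P_ju_A)\cdot\frac{\mathbf 1_{A_2}}{a_2}\cdot(P'_lu_A).
$$
The middle factor is nonnegative, has mean one, and is at most $\kappa$. The inner product of two such factors thus lies in $[0,\kappa]$.

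Put $\alpha_j(A,A')=\langle P_ju_A,u_{A'}\rangle$ and $\alpha'_l(A,A')=\langle P'_lu_A,u_{A'}\rangle$. Expanding the squares and using $|y_A|\le1$,
$$
\sum_{j<l}\|Q_{jl}f\|^2\le\kappa\sum_{A,A'}\pi_A\pi_{A'}\Big(\sum_j|\alpha_j(A,A')|\Big)\Big(\sum_l|\alpha'_l(A,A')|\Big).
$$
Each inner sum has at most $D$ nonzero terms, because $A$ restricts at most $D$ coordinates. Apply Cauchy–Schwarz to the inner sums and then to the outer sum. The result is at most $D\kappa\sqrt{\Sigma\Sigma'}$, since
$$
\sum_{A,A'}\pi_A\pi_{A'}\,\alpha_j(A,A')^2=\operatorname{tr}(P_jKP_jK)=\|P_jKP_j\|_F^2,
$$
and likewise for $\alpha'_l$. ∎

**Claim 1.** *The two-sweep student satisfies Part 1 of Thm. 4.1.*

*Proof.* We have $\dim U'_j\le1+dm$ and $\dim U_j\le r:=4d^2m$. Every $Z_j$ and $Z'_j$ therefore has dimension at most $qr$.

By independence, products of orthonormal functions on disjoint coordinates are orthonormal. All orthonormalization can thus be done on coefficient vectors, and the basis functions can be evaluated recursively in $j$. The running time is polynomial in $d,q,m,n$.

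Conditionally on earlier batches,
$$
\mathbb E\|\hat P_Zg-P_Zg\|^2\le\frac1n\sum_z\mathbb E[z^2g^2]. \tag{5}
$$
If $g$ is a target at step $j$, then $P_j\hat P_{Z_j}g=0$, and so $\|P_jg\|\le\|\hat P_{Z_j}g-P_{Z_j}g\|$. The same holds in the backward sweep. Define
$$
\Delta=\sum_j\operatorname{tr}(P_jK_m)=\sum_{j,i}\|P_j\Psi_i\|^2,
$$
and define $\Delta'$ likewise. Independence gives $\mathbb E[z^2f^2u'^2]\le1$. Together with (1) and (5), this yields
$$
\mathbb E\Delta\le\frac{dqr\kappa}n,\qquad\mathbb E\Delta'\le\frac{dqr\kappa}n,\qquad\mathbb E\Gamma\le\frac{dqr^2}n .
$$

Since the $W_j$ are mutually orthogonal, $\sum_j\operatorname{tr}(P_jK)\le\tau_m+\Delta$, and
$$
\sqrt\Sigma\le\Big(\sum_j\|P_jRP_j\|_F^2\Big)^{1/2}+\sum_j\operatorname{tr}(P_jK_m)\le\|R\|_F+\Delta .
$$
By (1), $\Delta\le\kappa$ and $\|R\|_F\le2\kappa$. Hence $\Sigma\le\varphi_m+5\kappa\Delta$, and similarly $\Sigma'\le\varphi_m+5\kappa\Delta'$.

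The output step adds at most $r/n$ to the expected squared error, by (5). Lemma A.1 and $\sqrt{\Sigma\Sigma'}\le(\Sigma+\Sigma')/2$ now give
$$
\mathbb E\|\hat f-f\|^2\le\min\{\tau_m,D\kappa\varphi_m\}+O\big(D\kappa^3dqr^2/n\big).
$$
A polynomial batch size makes the last term at most $\varepsilon$. ∎

### A.2 Bounded density

**Lemma A.2 (Bounded least squares).** *Let a loss be a convex quadratic polynomial in $N$ parameters, with coefficients that are efficiently computable from one example and bounded by $L\ge1$. Let the parameters range over a product of intervals and Euclidean balls inside $[-L,L]^N$. Then expected excess loss $\varepsilon$ is attainable with time and sample size $\mathrm{poly}(N,L,1/\varepsilon)$.*

*Proof.* Each of at most $(N+1)^2$ coefficients is estimated from $n$ examples with mean absolute error at most $L/\sqrt n$. The expected uniform deviation of the empirical loss is therefore at most $(N+1)^2L^3/\sqrt n$. Projected gradient descent minimizes the empirical loss to accuracy $\varepsilon/2$ in polynomial time. ∎

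Say that a pattern $G$ *occurs above* a leaf $A$ if all its splits lie on the path to $A$. Define its frequency by
$$
p_G=\sum_{A:\ G\text{ occurs above }A}\pi_A\,\mu(A).
$$
Enlarging a pattern cannot increase its frequency. At most $2^D$ patterns occur above any one leaf, so
$$
\sum_{G\supseteq G'}p_G\le2^Dp_{G'},\qquad\sum_Gp_G\le2^D. \tag{6}
$$

**Lemma A.3 (Patterns).** *Let $F$ map a coefficient vector $(c_G)$ to $\sum_Gc_Gw_G\in L^2(\mu)$. Then:*

1. $\|F\|^2\le\Lambda q^D$;
2. $f=\sum_Gc_Gw_G$ *for some coefficients with* $|c_G|\le\kappa p_G$;
3. $p_G\le q^{2D}\big(s_G+\langle w_G,Rw_G\rangle\big)$.

*Proof.* (1) Under the uniform distribution, patterns on different coordinate sets give orthogonal functions. Each coordinate set supports at most $q^D$ patterns, and $|w_G|\le1$. Passing to $\mu$ costs a factor $\Lambda$.

(2) One side of a leaf has indicator
$$
\mathbf 1\{t<x_j\le t'\}=\frac{t'-t}q+\Big(\mathbf 1\{x_j\le t'\}-\frac{t'}q\Big)-\Big(\mathbf 1\{x_j\le t\}-\frac tq\Big).
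$$
A bracket vanishes if its threshold is $0$ or $q$. Otherwise it comes from a split on the path. Multiplying over $j$ expresses $\mathbf 1_A$ through patterns occurring above $A$, with coefficients in $[-1,1]$. Sum over leaves and use $1\le\kappa\mu(A)$.

(3) If $G$ occurs above $A$, then $w_G$ is constant on $A$, with absolute value at least $q^{-D}$. Hence
$$
\langle w_G,Kw_G\rangle=\sum_A\pi_A\,\mu(A)\,\mathbb E[w_G\mid A]^2\ge q^{-2D}p_G .
$$
Finally, $s_G=\langle w_G,K_mw_G\rangle$. ∎

**Claim 2.** *The screening student satisfies Part 2 of Thm. 4.1.*

*Proof.* Set $\theta=\varepsilon/(18\Lambda\kappa^2q^{5D})$. Suppose first that every tested score is estimated within $\theta$. Kept nonempty patterns then have $s_G\ge\theta$, while
$$
\sum_Gs_G=\operatorname{tr}(F^*K_mF)\le\Lambda q^D\kappa .
$$
So at most $1+\Lambda q^D\kappa/\theta$ patterns are kept, and each triggers at most $dq$ tests.

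Let the algorithm abort and output zero if it keeps more patterns than this, and use a fresh batch for each test. By (1) and Hoeffding's inequality, batches of polynomial size make all estimates accurate with probability at least $1-\varepsilon/3$. We work on this event.

Let $\mathcal R$ be the set of rejected patterns, and put $X=\sum_{G\in\mathcal R}p_G^2$. Rejected patterns have $s_G\le3\theta$. Also,
$$
\sum_G\langle w_G,Rw_G\rangle^2\le\|F^*RF\|_F^2\le\Lambda^2q^{2D}\varphi_m .
$$
Multiply Lemma A.3(3) by $p_G$ and sum over $\mathcal R$. By (6) and Cauchy–Schwarz,
$$
X\le3\theta(2q^2)^D+\Lambda q^{3D}\sqrt{\varphi_mX},
$$
and therefore $X\le6\theta(2q^2)^D+\Lambda^2q^{6D}\varphi_m$.

Every pattern that is not kept contains a rejected one. To see this, add its splits one at a time and stop at the first pattern that is not kept. Consequently,
$$
\sum_{G\text{ not kept}}p_G^2\le\sum_{G'\in\mathcal R}p_{G'}\sum_{G\supseteq G'}p_G\le2^DX .
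$$
By Lemma A.3(1)–(2), deleting these patterns from the expansion of $f$ causes squared error at most
$$
\Lambda q^D\kappa^2\,2^DX\le\Lambda^3\kappa^2q^{8D}\varphi_m+\varepsilon/3 .
$$
Fit the kept coefficients in $[-\kappa,\kappa]$ by Lemma A.2, with excess loss $\varepsilon/3$, and clip the output to $[0,1]$. The failure event contributes at most another $\varepsilon/3$. ∎

### A.3 Arbitrary features

Define vectors indexed by leaves through $\Phi(x)_A=\sqrt{\pi_A}\,u_A(x)$ and $h_A=\sqrt{\pi_A/\mu(A)}$. Then $K$ has kernel $\Phi(x)^\top\Phi(x')$, and $\|h\|\le\kappa$.

**Lemma A.4 (Tournament identity).** *There are skew-symmetric matrices $\Omega_0,\dots,\Omega_p$ with $\|\Omega_j\|_{\rm op}\le2\kappa^2$ such that $\Omega(x)=\sum_jg_j(x)\Omega_j$ satisfies, for every $x$,*
$$
\Phi(x)=\Omega(x)\Phi(x)+h,\qquad\|\Omega(x)\|_{\rm op}\le\kappa .
$$

*Proof.* The matrices are block diagonal, with one block per tree. Take distinct leaves $A,A'$ of one tree. Say that $A$ *beats* $A'$ at $x$ if the split at their lowest common ancestor, evaluated at $x$, points toward $A$. This is defined whether or not $x$ reaches that ancestor. When $A$ beats $A'$, set
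$$
\Omega(x)_{AA'}=-\Omega(x)_{A'A}=\sqrt{\mu(A)/\mu(A')} .
$$
Diagonal entries are zero.

Each entry is an affine function of one split indicator, with coefficients of size at most $2\sqrt\kappa$. A block has at most $\kappa$ rows, which gives the bound on $\Omega_j$. A block of $\Omega(x)$ has squared Frobenius norm at most $2\sum_{A'\in T}1/\mu(A')\le2\kappa^2$. The nonzero singular values of a real skew-symmetric matrix come in equal pairs, so $\|\Omega(x)\|_{\rm op}\le\kappa$.

Within a block, $\Phi(x)$ is supported on the leaf $A_0$ containing $x$, where it equals $h_{A_0}$. This leaf beats every other leaf. Thus $(\Omega(x)\Phi(x))_{A_0}=0$, and for $A'\ne A_0$,
$$
(\Omega(x)\Phi(x))_{A'}=-\sqrt{\mu(A_0)/\mu(A')}\;h_{A_0}=-h_{A'} .
$$
Adding $h$ proves the identity. ∎

**Claim 3.** *The least-squares student satisfies Part 3 of Thm. 4.1.*

*Proof.* For skew-symmetric $M$ we have $\|(I-M)v\|^2=\|v\|^2+\|Mv\|^2$. So $I-M$ has an inverse of norm at most one. For any feasible parameters,
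$$
|\hat f-f|\le|f-c^\top\Psi|+\big\|(I-M)^{-1}(\Psi-M\Psi-b)\big\|\le\sqrt{2\mathcal L}. \tag{7}
$$
It remains to exhibit feasible parameters with small loss.

Let $V$ have columns $\mathbb E[\psi_i\Phi]/\sqrt{\lambda_i}$ for $i\le m$. These columns are orthonormal, and $V^\top\Phi=\Psi$. Hence $\Phi^\perp=\Phi-VV^\top\Phi$ satisfies $\mathbb E\|\Phi^\perp\|^2=\tau_m$. Also $f=\bar c^{\,\top}\Phi$, where $\bar c_A=\sqrt{\pi_A\mu(A)}\,y_A$ and $\|\bar c\|\le1$.

Choose
$$
M_j=V^\top\Omega_jV,\qquad b=V^\top h,\qquad c=V^\top\bar c .
$$
These parameters are feasible. By Lemma A.4,
$$
\Psi-M\Psi-b=V^\top\Omega\,\Phi^\perp,\qquad f-c^\top\Psi=\bar c^{\,\top}\Phi^\perp .
$$
Their expected loss is therefore at most $(\kappa^2+1)\tau_m\le2\kappa^2\tau_m$. By (1), Lemma A.2 applies to (3). Use it with excess loss $\varepsilon/2$, and conclude by (7). ∎

### A.4 Lower bounds

The next lemma is a hybrid version of the parity argument of [4].

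Arrange bits $\xi\in\{\pm1\}^{k\times\ell}$ in $k$ rows, where $\ell\ge2B$. A *transversal* selects one position in each row. Write $\chi_U$ for the product of the bits in a set $U$. Let $\zeta$ be a further random variable, which determines signs $s_1,\dots,s_B$.

Under $\mathbb P_0$, the array $\xi$ is uniform and independent of $\zeta$. For disjoint transversals $\mathcal S=(S_1,\dots,S_B)$, let $\mathbb P_{\mathcal S}$ have density $\prod_b(1+s_b\chi_{S_b})$ relative to $\mathbb P_0$. Under this law, given $\zeta$, the array is uniform subject to $\chi_{S_b}=s_b$ for all $b$.

**Lemma A.5 (Hidden parities).** *Suppose that a labeled example, with input $x$ and prediction label $Y\in[0,1]$, is a fixed function of $(\zeta,\xi)$. Suppose also that the student's side information does not depend on $\mathcal S$. Let $v=\mathbb E_0\operatorname{Var}_0(Y\mid x)$, and assume*
$$
\delta\le v/2,\qquad2(Q+1)B^2\le\delta^2(\ell/2)^k .
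$$
*Then every student making $Q$ queries of tolerance $\delta$ has expected squared error at least $v/4$, for some $\mathcal S$ and some valid answers.*

*Proof.* Draw the transversals one at a time, each uniformly among those disjoint from its predecessors. Let $\mathbb P_b$ use only the first $b$ factors of the density. For a fixed query $\phi$,
$$
\mathbb E_b\phi-\mathbb E_{b-1}\phi=\mathbb E_{b-1}[\phi\,s_b\chi_{S_b}].
$$
Given $S_1,\dots,S_{b-1}$, there are at least $(\ell/2)^k$ choices of $S_b$. The corresponding functions $s_b\chi_{S_b}$ are orthonormal under $\mathbb P_{b-1}$, because the unused bits remain uniform. By Bessel's inequality, the increment has mean square at most $(2/\ell)^k$. Minkowski's and Markov's inequalities then give
$$
\Pr_{\mathcal S}\big(|\mathbb E_{\mathcal S}\phi-\mathbb E_0\phi|>\delta\big)\le B^2(2/\ell)^k/\delta^2 .
$$

Fix the student's random seed and answer every query by its $\mathbb P_0$-mean. This determines $Q$ queries and an output $\hat f$, none depending on $\mathcal S$. Clip $\hat f$ to $[0,1]$, which cannot increase its error, and treat $(\hat f(x)-Y)^2$ as one more query.

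With probability at least $1/2$ over $\mathcal S$, all $Q+1$ means are within $\delta$ of their $\mathbb P_0$-values. Consider the oracle that returns the $\mathbb P_0$-mean whenever this is valid, and the true mean otherwise. On the event just described it reproduces the run above, and the error is at least $v-\delta\ge v/2$. Averaging over the seed and $\mathcal S$ proves the lemma. ∎

**Claim 4.** *Thm. 4.2 holds.*

*Proof.* Take $\ell=\lfloor(d-1)/(2k)\rfloor$, and fill unused features with independent uniform bits included in $\zeta$. Each construction below has $B\le\lceil\sqrt d\rceil$ and $v\ge d^{-1/2}/32$. Since $k\ge3C+2$, the numerical conditions of Lemma A.5 hold for large $d$.

*Parts (a) and (b).* Let $\zeta=(z,s_1,\dots,s_B)$ consist of independent uniform signs, and let $x=(z,\xi)$. Then $x$ is uniform under every $\mathbb P_{\mathcal S}$.

Tree $b$ reads the $k$ bits of $S_b$, and then splits on $z$ if their product is $+1$. Give the trees equal weight, and let the leaf values average $y=(1+z)/2$. Tree $b$ then predicts $\frac12+\frac z4(1+s_b)$, so
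$$
f=\frac12+\frac z4(1+\bar s),\qquad\bar s=\frac1B\sum_bs_b,\qquad v=\frac1{16B}.
$$
All predictions are functions of $\zeta$. Taking $B=1$ proves (a).

For (b), take $B=\lceil1/\rho\rceil$, so that $2\le B\le2/\rho$. The range of $P_{T_b}$ has an orthonormal basis consisting of:

- the functions $\chi_U$ for $U\subseteq S_b$;
- the functions $z(\chi_U+\chi_{S_b\setminus U})/\sqrt2$, one for each complementary pair of subsets.

Basis functions of different trees are orthogonal, with two exceptions. One is the constant function. The other is the family $z(1+\chi_{S_b})/\sqrt2$, whose Gram matrix is $(I+\mathbf 1\mathbf 1^\top)/2$. It follows that
$$
\lambda_1=1,\qquad\lambda_2=\frac{B+1}{2B},\qquad\lambda_3=\frac1B,\qquad\psi_1=1,\qquad\psi_2\propto z(1+\bar s).
$$
The targets are again fixed functions of $\zeta$. Lemma A.5 gives error at least $1/(64B)\ge\rho/128$. Moreover, $\lambda_3\le\rho$ and $\varphi_2\le\lambda_3\operatorname{tr}K\le2^{k+1}\rho$.

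*Part (c).* Take $B=\lceil\sqrt d\rceil$. Let $\zeta=(\omega,e)$, where $\omega\sim\mathrm{Bernoulli}(\rho)$ and $e\in\{\pm1\}^k$ is independent and uniform. Every $s_b$ equals $s=\prod_ie_i$.

For each position $(i,j)$ of the array, create two features
$$
x_{i,j,\pm}=\begin{cases}e_i,&\omega=0,\\ \pm\xi_{ij},&\omega=1.\end{cases}
$$
Comparing the two reveals $\omega$.

There is one tree for each $b\le B$ and each $a\in\{\pm1\}^k$ with $\prod_ia_i=1$, all of equal weight. It reads the $k$ features $x_{i,j,a_i}$ with $(i,j)\in S_b$. For either value of $\omega$, these features are jointly uniform and have product $s$. Every leaf therefore has mass $2^{-k}$, and every tree predicts $y=(1+s)/2$ exactly.

For $U\subseteq\{1,\dots,k\}$, let $e_U$ and $a_U$ denote products over $U$. Let $\chi_{b,U}$ be the product of the bits of $S_b$ in the rows $U$. The range of the tree's projection has orthonormal basis
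$$
(1-\omega)e_U+a_U\,\omega\chi_{b,U},\qquad U\subseteq\{1,\dots,k\}.
$$
The empty and full sets give $1$ and $s$. For every other $U$, the sign $a_U$ averages to zero over $a$, so cross terms cancel. Hence
$$
K=11^*+ss^*+\sum_U\big((1-\omega)e_U\big)\big((1-\omega)e_U\big)^*+\frac1B\sum_{b,U}(\omega\chi_{b,U})(\omega\chi_{b,U})^*,
$$
where $U$ now ranges over nonempty proper subsets.

The functions in this display are mutually orthogonal. This holds because $e$ and the bits of each single transversal are uniform, while, given $s$, different transversals are independent and each $\chi_{b,U}$ has mean zero.

The top $m=2^k$ eigenvalues are therefore $1$, $1$, and $2^k-2$ copies of $1-\rho$. Their eigenfunctions are fixed functions of $\zeta$. The remaining nonzero eigenvalues equal $\rho/B$, with multiplicity $B(2^k-2)$. This gives the stated bounds on $\tau_m$ and $\varphi_m$.

Under $\mathbb P_0$, the input is independent of $s$ when $\omega=1$, and determines $s$ otherwise. So $v=\rho/4$, and Lemma A.5 gives error at least $\rho/16$. ∎

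## B Theorem Scope

**Proposition B.1 (Gradient boosting).** *Let a GBM satisfy (A1)–(A2), with $y\in[0,1]$ and $\gamma=\eta B$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S$. The following expected squared errors are attainable with time and sample size $\mathrm{poly}(d,q,m,\kappa,1+\gamma,1/\varepsilon)$.*

1. *With independent features and known marginals, from predictions and the top $m$ left singular functions of $S$:*
$$4(1+\gamma)^4D\kappa^2\sum_{i>m}\sigma_i^2+\varepsilon .$$
2. *With arbitrary features, from predictions and the top $m$ eigenpairs of $K=\frac1B\sum_bP_{T_b}$:*
$$8(1+\gamma)^2\kappa^2\sum_{i>m}\sigma_i+\varepsilon .$$

*Proof.* We first compare $S$ with $H=\gamma K$, using a standard estimate for successive subspace correction [18]. Given $w$, define
$$
r_0=w,\qquad r_b=(I-\eta P_{T_b})r_{b-1},\qquad E=\eta\sum_b\|P_{T_b}r_{b-1}\|^2 .
$$
Each step lowers $\|r_b\|^2$ by $\eta(2-\eta)\|P_{T_b}r_{b-1}\|^2$. Therefore
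$$
E\le\|w\|^2-\|w-Sw\|^2\le\min\{\|w\|^2,\ 2\langle w,Sw\rangle\}.
$$
Cauchy–Schwarz gives $\|w-r_b\|\le\sqrt{\gamma E}$. Writing $P_{T_b}w=P_{T_b}r_{b-1}+P_{T_b}(w-r_{b-1})$ and applying Minkowski's inequality, we obtain
$$
\langle w,Hw\rangle\le(1+\gamma)^2E\le2(1+\gamma)^2\langle w,Sw\rangle. \tag{8}
$$
Since $\|P_Tg\|_\infty\le\sqrt\kappa\,\|P_Tg\|$, we also have $\|Sw\|_\infty\le\sqrt{\kappa\gamma}\,\|w\|$.

(1) Here $f=\sum_A\eta\,y_A\mathbf 1_A$, where each $y_A$ is a leaf mean of a residual, so $|y_A|\le\sqrt\kappa$. The second bound of Lemma A.1 therefore holds with $H$ in place of $K$ and an extra factor $\kappa$ on its last term.

Let $\psi_i$ be the left singular functions and put $\Psi_i=\sigma_i\psi_i$. This rescaling does not change the sweeps. Both $\|\Psi(x)\|^2$ and $f(x)^2$ are at most $\kappa\gamma$. Thus $\Gamma$ and $\Delta=\sum_{j,i}\|P_j\Psi_i\|^2$ have expectation $\mathrm{poly}/n$, as in Claim 1.

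The Frobenius norm is monotone on positive semidefinite operators and does not increase on taking symmetric parts. So (8) gives
$$
\sum_j\|P_jHP_j\|_F^2\le4(1+\gamma)^4\sum_j\|P_jS\|_F^2\le4(1+\gamma)^4\Big(\Delta+\sum_{i>m}\sigma_i^2\Big).
$$
The same bound holds for the backward sweep, and we conclude as in Claim 1.

(2) With $\Phi$ built from $K$, we have $f=\bar c^{\,\top}\Phi$, where $\|\bar c\|^2=\gamma E\le\gamma$ and $E$ is computed at $w=y$. The proof of Claim 3 uses the leaf values only through $\|\bar c\|\le1$. Applying it to $f/\sqrt\gamma$ gives error at most $4\kappa^2\sum_{i>m}\lambda_i(H)+\varepsilon$.

Let $Q$ project onto the orthogonal complement of the top $m$ left singular functions of $S$. By (8),
$$
\sum_{i>m}\lambda_i(H)\le\operatorname{tr}(QH)\le2(1+\gamma)^2\operatorname{tr}(QS)\le2(1+\gamma)^2\sum_{i>m}\sigma_i .\qquad∎
$$

**Remark B.2 (Approximate eigenfunctions).** The Frobenius bounds in Claims 1 and 2 use only $\|\Psi(x)\|^2\le\kappa$. They hold for any such target map, including an empirical or Nyström approximation, with $\varphi_m$ replaced by $\|K-\sum_i\Psi_i\Psi_i^*\|_F^2$.

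**Remark B.3 (The students are SQ algorithms).** Each student uses the data only to estimate polynomially many means of functions with polynomially bounded second moments, and inverse-polynomial accuracy suffices. Clipping such a function $g$ at level $L$ changes its mean by at most $\mathbb E[g^2]/L$. Each estimate can therefore be replaced by one query of inverse-polynomial tolerance. In Lemma A.2, adding a correspondingly small multiple of the identity to the estimated Hessian restores convexity.

**Remark B.4 (The obstruction is computational).** An average of $J$ trees drawn from $\Pi$ approximates $f$ with expected squared error at most $1/J$. After rounding the leaf values, such averages form a finite class of polynomial log-cardinality. Exhaustive least squares over this class reaches error $\varepsilon$ from polynomially many predictions alone. The floors in Thm. 4.2 therefore do not reflect a shortage of information in the examples.
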